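# Edge Effects or Impatience Bias: Poisson-Driven Simulation of the Stationary Penetrable Spheres Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thönnes [24] showed that the penetrable spheres mixture model in a bounded window can be simulated exactly, in such a way that aborting long runs causes no bias. Other perfect algorithms, such as that of Ferrari et al. [5], deliver a window of the stationary process on $\mathbb R^d$, free of edge effects, but give no such guarantee. We ask whether one algorithm can do both. We consider algorithms which have access to the two intensities only through Poisson samples, and which are aborted when the sampled volume would exceed a limit $T$. We show that none of them is unbiased on an open set of low intensities, in any dimension and for any window of positive volume. Among those which succeed with probability at least $e^{-T}$, the least worst-case bias lies between $\exp(-CT\log^2T\log\log T)$ and $\exp(-cT)$ for large $T$. For $d\ge2$ and large windows, a lower bound $\exp(-CT)$ holds for arbitrarily large $T$ on any open set of intensities. The obstruction is the sharp transition between the two phases at high intensity, which acts on other intensities through analytic continuation. A separate argument excludes unbiased algorithms for the symmetric model and the associated continuum random-cluster process at low intensity.

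**Keywords:** Perfect Simulation, User Impatience Bias, Edge Effects, Penetrable Spheres Mixture Process, Area-Interaction Process, Cluster Expansion, Phase Transition.

**AMS subject classifications:** Primary 60G55, Secondary 65C05, 60D05, 82B21.

## 1 Perfect Simulation in Space

Coupling from the Past [20] removes the error due to the initial state of a Markov chain. When it is applied to point processes, as in [11, 14], two further errors may remain.

The first arises when the user aborts long runs, since running time and output may be dependent. Fill [6] removed this error with an *interruptible* algorithm, see also [7, 8]. Thönnes [24] extended his method to the penetrable spheres mixture model in a bounded window.

The second is the edge effect. The model defined in a window differs from the stationary process seen through that window. This error is removed by perfect simulation in space, which was developed by Kendall [13] and Ferrari et al. [5] for point processes and in [1, 2, 12, 16] for spin systems. Ferrari et al. note that their algorithm is subject to impatience bias and bound this bias from above.

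Can both errors be removed at once? We have not found this question in the literature. We shall see that the answer is negative for a class of algorithms which contains the methods of [5, 11, 14, 24] for the mixture model and its marginals.

The closest negative results known to us are the following. Van den Berg and Steif [2] show that a phase transition obstructs finitary coding, and hence simulation in space, at the parameters where it occurs. Our obstruction is present at arbitrarily low intensity, where perfect simulation in space is easy. Crank and Fill [4] show that interruptible sampling is impossible from one passively observed trajectory of an unknown finite Markov chain. As in their work, we extend an identity forced by interruptibility beyond the parameters for which it was assumed. The lower bounds in [16] concern expected work rather than impatience. The link between the running time of a simulation and analytic properties of its output law comes from the theory of Bernoulli factories, see Mossel and Peres [17] and Nacu and Peres [18].

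## 2 The stationary penetrable spheres mixture model

Let $G\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin. We write $|\cdot|$ for volume, $\oplus$ for Minkowski addition and $n(x)$ for the number of points of a pattern $x$. The following model is due to Widom and Rowlinson [26].

**Definition 2.1** *A mixture measure with parameter $\beta=(\beta_1,\beta_2)\in(0,\infty)^2$ is the law of a pair $(X,Y)$ of point processes on $\mathbb R^d$ with the following property. For each bounded Borel set $\Delta$, given $Y$ and $X\setminus\Delta$, the pattern $X\cap\Delta$ is Poisson of intensity $\beta_1$ on $\Delta\setminus(Y\oplus G)$. The same holds with $(X,\beta_1)$ and $(Y,\beta_2)$ exchanged.*

By [19] these are the usual Gibbs measures of the model. A stationary one exists for each $\beta$, see [9]. Its $X$-marginal is the attractive area-interaction process. For $\beta_1=\beta_2$ the union $X\cup Y$ is a continuum random-cluster process. Under a stationary mixture measure $\mu$ the two types have intensities
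$$\rho_1(\mu)=\beta_1\,\mu(Y\cap G=\emptyset),\qquad \rho_2(\mu)=\beta_2\,\mu(X\cap G=\emptyset). \tag{1}$$

By *low intensity* we mean that $\beta$ lies in
$$\Omega=\{\beta\in(0,\infty)^2:\ \beta_1\beta_2|G|^2<1\}.$$
There the mixture measure is unique (Lemma 4.1), and we call it $\mu_\beta$.

Throughout, the window $W$ is a bounded Borel set of positive volume, and $\mu^W$ is the law of $(X\cap W,Y\cap W)$ under $\mu$. We put
$$E_X=\{X\cap W=\emptyset\},\qquad E_Y=\{Y\cap W=\emptyset\}.$$

For a cube $\Lambda$ we use two finite approximations. In the *free* model, which is the model of [24], both types lie in $\Lambda$. In the model $\mu_{\beta,\Lambda}$ only $Y$ is confined to $\Lambda$. It has density proportional to $\beta_2^{n(y)}e^{-\beta_1|y\oplus G|}$ with respect to a unit rate Poisson process, and given $Y$ the process $X$ is Poisson of intensity $\beta_1$ on $\mathbb R^d\setminus(Y\oplus G)$. In both models each type, given the other, is Poisson on the uncovered part of its permitted region.

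## 3 User Impatience Bias

Some restriction on algorithms is needed, since otherwise $\mu^W_\beta$ could simply be built into a random number generator.

**Definition 3.1** *A sampler is a sequential procedure which may perform any measurable computation and use auxiliary random variables, neither depending on $\beta$. It may also make calls `Poisson`$(i,S)$, where it chooses the type $i\in\{1,2\}$ and the bounded Borel set $S$. A call returns a fresh Poisson process of intensity $\beta_i$ on $S$ and costs $|S|$.*

*The sampler has budget $T$ if each run ends after finitely many calls of total cost at most $T$, either in failure or with a pair of patterns in $W$. We assume that success has positive probability, and write $\nu_\beta$ for the law of the output given success.*

The algorithms of [11, 24] are stated in terms of such calls. Those of [5, 14] for the attractive area-interaction process can also be written this way. Their proposed births are marked Poisson points, and their acceptance probability $e^{-\beta_2a}$ is the probability that a call of type 2 and cost $a$ returns no point.

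Note that the algorithm of [24], stopped after a fixed number of iterations, has a finite budget and samples the free model without bias for every $\beta$. So the results below are caused by the infinite volume and not by Definition 3.1 alone.

Let $U$ be a non-empty open set with compact closure in $(0,\infty)^2$. It contains the parameters of interest to the user and may be very small. We call a sampler *$T$-admissible* if it has budget $T$ and succeeds with probability at least $e^{-T}$ for each $\beta\in U$. It may be designed with full knowledge of $U$, $W$ and $T$. The least achievable bias is
$$\varepsilon(T)=\inf_{T\text{-admissible samplers}}\ \sup_{\beta\in U}\ \sup_E\ \big|\nu_\beta(E)-\mu_\beta^W(E)\big|. \tag{2}$$

**Theorem 3.2** *Let $d\ge1$ and $\overline U\subset\Omega$. There are constants $c,C\in(0,\infty)$, depending on $d,R,W,U$, such that for all large $T$*
$$\exp\big(-CT\log^2T\,\log\log T\big)\ \le\ \varepsilon(T)\ \le\ \exp(-cT).$$
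*The lower bound holds already for the single event $E_X$, and so applies to the area-interaction process.*

**Corollary 3.3** *For every sampler with a finite budget, $\nu_\beta\neq\mu^W_\beta$ for Lebesgue-almost all $\beta\in\Omega$.*

In particular, consider any sampler which is perfect for $\mu_\beta^W$ on an open subset of $\Omega$. Its cost cannot be independent of its output throughout that set, since truncating the cost would contradict the corollary. The same applies to any running time whose truncation bounds the cost.

For large windows the restriction to low intensity can be dropped, and the logarithms disappear along a sequence of budgets.

**Theorem 3.4** *Let $d\ge2$, let $U$ be any set as above, and use in (2) any choice of stationary mixture measures $\mu_\beta$, $\beta\in U$. There are $K,L<\infty$ such that, for each $W\supset[-L,L]^d$, we have $\varepsilon(T)\ge e^{-KT}$ for arbitrarily large $T$.*

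Finally, it does not help to know that the model is symmetric.

**Theorem 3.5** *Let $d\ge1$ and fix a sampler with a finite budget. The set of $t\in(0,1/|G|)$ for which $X\cup Y$ has the same law under $\nu_{(t,t)}$ and $\mu^W_{(t,t)}$ has no accumulation point in $(0,1/|G|)$.*

All that we use about samplers is contained in the next lemma.

**Lemma 3.6** *For a sampler with budget $T$ there are finite positive measures $a_{jk}$ such that*
$$\mathbb P_\beta(\text{success, output}\in E)=e^{-T(\beta_1+\beta_2)}A_E(\beta),\qquad A_E(z)=\sum_{j,k\ge0}a_{jk}(E)z_1^jz_2^k .$$
*Let $B$ denote $A_E$ for the sure event. Then $\nu_\beta(E)=A_E(\beta)/B(\beta)$, and for $z\in\mathbb C^2$*
$$|A_E(z)|\le B(|z_1|,|z_2|)\le e^{T(|z_1|+|z_2|)}. \tag{3}$$
*If the sampler is $T$-admissible, $b\ge1$ and $U\subset(0,b]^2$, then for $s\ge0$ and $\beta\in[be^{-s},b]^2$*
$$B(b,b)\ge e^{-T},\qquad B(\beta)\ge e^{-7bTs}B(b,b),\qquad \nu_\beta(E)\le e^{7bTs}\,\nu_{(b,b)}(E). \tag{4}$$

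**Proof:** Append two dummy calls so that each type costs exactly $T$, and let $N_i$ be the total number of points of type $i$ returned. The likelihood ratio of a run under $\beta$ with respect to $(1,1)$ is $\beta_1^{N_1}\beta_2^{N_2}e^{-T(\beta_1+\beta_2-2)}$. This gives the series. Since probabilities are at most one, (3) follows.

On the positive quadrant $B$ is increasing in each variable, and $B\ge e^{-T}$ on $U$. Hence $B(b,b)\ge e^{-T}$. The function $g(u)=\log B(be^u,be^u)$ is convex, so
$$g(0)-g(-s)\le s\,\big(g(1)-g(0)\big)\le s(2ebT+T)\le 7bTs.$$
This proves the second inequality in (4). The third follows because $A_E(\beta)\le A_E(b,b)$. □

By (4) a sampler can barely distinguish parameters at distance much less than $1/T$. At high intensity, however, the model passes from an $X$-phase to a $Y$-phase across a far narrower strip around the diagonal. We will show that extreme accuracy on $U$ would force accuracy on both sides of this strip.

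Section 4 gives the upper bound. In Section 5 we find complex domains which join $\Omega$ to the edge of the strip, and in Section 6 we carry the accuracy along them. Sections 7 and 8 prove Theorems 3.4 and 3.5.

## 4 The Ancestor algorithm

The upper bound comes from known ideas. We apply the clan of ancestors construction of [5] to the Gibbs sampler of [11]. Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$.

```
Ancestors(W):
   z_0 ← Poisson(1, W)
   z_1 ← Poisson(2, W ∪ (z_0 ⊕ G))
   m ← 1
   while z_m ≠ ∅
      z_{m+1} ← Poisson(i(m+1), z_m ⊕ G)
      m ← m+1
   p_m ← ∅
   for j = m-1 down to 0
      p_j ← z_j \ (p_{j+1} ⊕ G)
   return (p_0, p_1 ∩ W)
```

**Lemma 4.1** *Let $\beta\in\Omega$.*

*(a) The cost of `Ancestors` has an exponential tail, uniformly on compact subsets of $\Omega$.*

*(b) The mixture measure $\mu_\beta$ is unique, and the output has law $\mu_\beta^W$. As $\Lambda\uparrow\mathbb R^d$, both finite approximations converge to $\mu_\beta$ on $W$ in total variation, uniformly on compact subsets of $\Omega$.*

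*(c) For each event $E$ the function $\beta\mapsto\mu^W_\beta(E)$ is real-analytic on $\Omega$.*

**Proof:** (a) The total number $N$ of returned points is dominated by the total progeny of a two-type branching process. This process starts from Poisson numbers of individuals and has Poisson offspring with means $\beta_2|G|$ and $\beta_1|G|$. It is subcritical on $\Omega$, so $N$ has an exponential moment, locally uniformly in $\beta$. The cost is at most $2|W|+N|G|$.

(b) Realise the $j$th call as the restriction to the requested set $S_j$ of a Poisson process $Z_j$ on $\mathbb R^d$, the $Z_j$ being independent. Let $\mu$ be any mixture measure. Take $\Phi_n$ independent of the $Z_j$ with the marginal law of type $i(n)$ under $\mu$, and set $\Phi_j=Z_j\setminus(\Phi_{j+1}\oplus G)$ for $j<n$. These are Gibbs updates, so $(\Phi_0,\Phi_1)$ has law $\mu$.

If the loop stops at $m<n$, downward induction gives $p_j=\Phi_j\cap S_j$ for $j\le m$. Letting $n\to\infty$ shows that the output has law $\mu^W$. As $W$ is arbitrary, $\mu$ is unique.

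For the finite approximations, repeat the argument with $Z_j\cap\Lambda$ in place of $Z_j$ for each confined type. The output changes only if a returned point lies outside $\Lambda$. By the bound on $N$, the probability of this tends to zero locally uniformly.

(c) We follow the argument of [18]. Let $N_i$ and $V_i$ be the number of points and the cost of type $i$. For $\beta,\beta^*\in\Omega$,
$$\mu^W_\beta(E)=\mathbb E_{\beta^*}\Big[1_{\{\text{output}\in E\}}\prod_{i=1,2}(\beta_i/\beta_i^*)^{N_i}e^{-(\beta_i-\beta^*_i)V_i}\Big].$$
Because $N$ has an exponential moment, the right side is holomorphic in a complex neighbourhood of $\beta^*$. □

Now abort `Ancestors` when the next call would take the cost above $T$. Conditioning on success changes the output law by at most the probability of failure. This proves the upper bound in Theorem 3.2.

## 5 The mixture model at complex intensities

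We use the criterion of Kotecký and Preiss [15] in the form given by Ueltschi [25]. Let $\sigma$ be a complex measure on a space of objects with a symmetric measurable relation of *conflict*. Put $\zeta(c,c')=-1$ if $c,c'$ conflict, and $\zeta(c,c')=0$ otherwise. Define
$$\Xi=\sum_{n\ge0}\frac1{n!}\int\prod_{i<j}\big(1+\zeta(c_i,c_j)\big)\,d\sigma^n,\qquad \varphi(c_1,\dots,c_n)=\frac1{n!}\sum_{g}\prod_{ij\in g}\zeta(c_i,c_j),$$
where $g$ runs over the connected graphs on $\{1,\dots,n\}$. Write $\Xi^{\mathcal P}$ for $\Xi$ with the family $\mathcal P$ of objects removed, and $\mathcal P(c)$ for the objects in conflict with $c$.

**Theorem 5.1** ([25], Theorems 1 and 2) *Suppose that $a\ge0$ satisfies $\int e^a\,d|\sigma|<\infty$ and $\int_{\mathcal P(c)}e^a\,d|\sigma|\le a(c)$ for all $c$. Then $\Xi=\exp\sum_{n\ge1}\int\varphi\,d\sigma^n$, with absolute convergence, and*
$$\Xi^{\mathcal P(c)}/\Xi=\sum_{n\ge1}n\int\varphi(c,c_2,\dots,c_n)\,d\sigma^{n-1}. \tag{5}$$
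*With $|\varphi|$ and $|\sigma|$ in place of $\varphi$ and $\sigma$, the series (5) is at most $e^{a(c)}$.*

It follows that for any measurable family $\mathcal P$
$$\log\frac{\Xi^{\mathcal P}}{\Xi}=-\sum_{n\ge1}\int\varphi\,1_{\{\text{some }c_i\in\mathcal P\}}\,d\sigma^n,\qquad \Big|\log\frac{\Xi^{\mathcal P}}{\Xi}\Big|\le\int_{\mathcal P}e^a\,d|\sigma|. \tag{6}$$

Let $\lambda=\sum_n dy_1\cdots dy_n/n!$ be the usual measure on finite patterns in $\Lambda$. For $z\in\mathbb C^2$ let $w(y)=z_2^{n(y)}e^{-z_1|y\oplus G|}$ and $\Xi=\int w\,d\lambda$. Put
$$f^Y_\Lambda(z)=\frac1\Xi\int 1_{\{y\cap W=\emptyset\}}\,w\,d\lambda,\qquad f^X_\Lambda(z)=\frac1\Xi\int e^{-z_1|W\setminus(y\oplus G)|}\,w\,d\lambda .$$
These are ratios of entire functions. At $z=\beta$ they equal $\mu_{\beta,\Lambda}(E_Y)$ and $\mu_{\beta,\Lambda}(E_X)$.

**Proposition 5.2** *There are $r,\delta_0\in(0,1)$ and $M,C_1<\infty$, depending only on $d,R,W$, such that for every cube $\Lambda$ we have $\Xi\ne0$ and $|f^X_\Lambda|,|f_\Lambda^Y|\le M$ in each of the cases*

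*(i) $\operatorname{Re}z_1\ge-1$ and $|z_2|\le r$;*

*(ii) $z_1=b$ and $|z_2|\le b-\delta$, where $0<\delta\le\delta_0$ and $b\ge C_1\log(1/\delta)$.*

*If $z_2>0$ in case (ii), then $f^X_\Lambda\le1/8$ and $f^Y_\Lambda\ge7/8$.*

**Proof:** As objects we take the non-empty finite patterns $c\subset\Lambda$ for which $c\oplus G$ is connected. Two objects conflict if these sets meet. Splitting $y$ according to the components of $y\oplus G$ shows that $\Xi$ has the form required in Theorem 5.1, with $d\sigma=w\,d\lambda$.

*Cells.* Partition $\mathbb R^d$ into cubic cells of side $R/(2\sqrt d)$ and volume $v$. We measure the distance between cells in the maximum norm of their indices. Points in equal or adjacent cells are within distance $R$. Choose an integer $k\ge1$ such that points within $2R$ lie in cells at distance at most $k$, and put $\kappa=(2k+1)^d$.

For an object $c$ let $O=O(c)$ be the set of occupied cells. It is *$k$-connected*, that is, connected by steps of length at most $k$. Let $\partial O$ be the set of cells at distance exactly one from $O$, and let $\langle c\rangle$ be the set of cells meeting $c\oplus G$. Then
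$$\#\langle c\rangle\le\kappa\,\#O,\qquad v(\#O+\#\partial O)\le|c\oplus G|\le v\kappa\,\#O .$$

Each cell outside $O$ within distance $k$ of $O$ is within distance $k$ of $\partial O$. So there are at most $\kappa\,\#\partial O$ such cells. Declare cells open independently with probability $p\in(0,1)$, and consider the $k$-connected open cluster of a fixed cell $q$. Its possible values are disjoint events, whence
$$\sum_{O\ni q}p^{\#O}(1-p)^{\kappa\,\#\partial O}\le1, \tag{7}$$
the sum being over finite $k$-connected sets.

*The convergence condition.* We show that in each case there is $\alpha\in(0,1]$ such that $a(c)=\alpha\,\#\langle c\rangle$ satisfies
$$\int_{\{c:\ q\in\langle c\rangle\}}e^{a}\,d|\sigma|\le\alpha\quad\text{for each cell }q. \tag{8}$$
Summing (8) over $q\in\langle c'\rangle$ gives the hypothesis of Theorem 5.1 at $c'$. If $q\in\langle c\rangle$, then $O(c)$ contains one of the $\kappa$ cells within distance $k$ of $q$. Write $I(O)$ for the integral of $e^a\,d|\sigma|$ over $\{c:O(c)=O\}$. It therefore suffices to show that $\sum_{O\ni q}I(O)\le\alpha/\kappa$ for each $q$. We use
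$$\int_{\{O(c)=O\}}|z_2|^{n(c)}\,d\lambda\le\big(e^{v|z_2|}-1\big)^{\#O}.$$

In case (i) take $\alpha=1$. Then $I(O)\le x^{\#O}$ with $x=(e^{vr}-1)e^{\kappa v+\kappa}$. Since $\#\partial O\le\kappa\,\#O$, inequality (7) with $p=1/2$ gives $\sum_{O\ni q}2^{-(1+\kappa^2)\#O}\le1$. So it is enough to choose $r$ with $x\le\kappa^{-1}2^{-1-\kappa^2}$.

In case (ii) take $\alpha=\delta v/(2\kappa)$, which is at most one for small $\delta_0$, and $p=e^{-\delta v/2}$. Then
$$I(O)\le e^{(b-\delta)v\,\#O}\,e^{-bv(\#O+\#\partial O)}\,e^{\alpha\kappa\,\#O}=p^{\#O}e^{-bv\,\#\partial O}.$$
The quantity $(\alpha/\kappa)(1-p)^\kappa$ is of order $\delta^{\kappa+1}$. Hence it exceeds $e^{-bv}$ if $C_1$ is large and $\delta_0$ is small. Since $\#\partial O\ge1$, the required bound follows from (7).

*The bounds.* We now know that $\Xi\neq0$. Let $m$ be the number of cells meeting $W$, and call $c$ *near* if $\langle c\rangle$ contains one of them. By (8), the near objects have $e^a|\sigma|$-measure at most $\alpha m$. The function $f^Y_\Lambda$ equals $\Xi^{\mathcal P}/\Xi$ for a family $\mathcal P$ of near objects, so $|f_\Lambda^Y|\le e^{m}$ by (6).

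The factor $e^{-z_1|W\setminus(y\oplus G)|}$ in $f^X_\Lambda$ has modulus at most $e^{|W|}$ and depends only on the near components $c_1,\dots,c_j$ of $y$. Integrating out the other components leaves $\Xi^{\mathcal P}/\Xi$, where $\mathcal P$ consists of the near objects and those in conflict with some $c_i$. By (6) this ratio has modulus at most $\exp(\alpha m+\sum_ia(c_i))$. Thus
$$|f^X_\Lambda|\le e^{|W|+\alpha m}\sum_{j\ge0}\frac{(\alpha m)^j}{j!}\le e^{|W|+2m}=:M.$$

Finally let $z_2>0$ in case (ii). By (6), with probability at least $e^{-\alpha m}$ there is no near component. Hence $f^Y_\Lambda\ge e^{-\alpha m}$ and $f^X_\Lambda\le e^{-b|W|}+1-e^{-\alpha m}$. Taking $\delta_0$ small gives the last assertion. □

## 6 The continuation step

We need a standard form of the two-constants theorem.

**Lemma 6.1** *Let $D\subset\mathbb C^2$ be open and connected, let $Q\subset D$ be a non-empty open subset of $\mathbb R^2$, and let $F\subset D$ be compact. There is $\theta\in(0,1]$ such that, if $H$ is holomorphic with $|H|\le1$ on $D$ and $|H|\le\eta\le1$ on $Q$, then $|H|\le\eta^\theta$ on $F$.*

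**Proof:** Take a bidisc in $D$ centred at a point of $Q$, and a small closed real square in $Q$ with the same centre. Apply the one-variable two-constants theorem [21, Section 4.3] to a disc slit along a side length of the square, first in $z_1$ for real $z_2$ and then in $z_2$. This gives the assertion on a smaller bidisc. Hadamard's three circles theorem, used on complex lines through the centres of a finite chain of balls, extends it to $F$. □

From now on $\overline U\subset\Omega$ and $T$ is large. We put
$$b=2C_1\log T,\qquad s=\frac1{20\,bT},\qquad \delta=b\,(1-e^{-s/2}).$$
Then $1/(80T)\le\delta\le1/(40T)$, so $b$ and $\delta$ satisfy the conditions of Proposition 5.2(ii). The factor $e^{7bTs}$ in (4) equals $e^{0.35}<3/2$.

**Lemma 6.2** *Let $E$ be $E_X$ or $E_Y$. There is $K<\infty$ such that the following holds for all large $T$. If a $T$-admissible sampler satisfies*
$$\sup_{\beta\in U}|\nu_\beta(E)-\mu_\beta(E)|\le\epsilon:=\exp(-KTb^2\log b),$$
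*then $\nu_{(b,\,be^{-s})}(E)$ is at most $1/4$ for $E=E_X$, and at least $3/4$ for $E=E_Y$.*

**Proof:** Write $f(\beta)=\mu_\beta(E)$, and $f_\Lambda$ for the corresponding function of Section 5. The constants $C<\infty$ and $\theta\in(0,1]$ may change from line to line. They do not depend on $T$, $K$, $\Lambda$ or the sampler.

*Step 1: from $U$ to the origin.* Fix $\beta^*\in U$ and $t_0\in(0,1)$ with $t_0\beta^*\in(0,r)^2$. The segment from $t_0\beta^*$ to $\beta^*$ lies in $\Omega$. By Lemma 4.1(c), $f$ extends to a bounded holomorphic function on a convex complex neighbourhood $D$ of this segment. Let $Q$ be a real open square about $t_0\beta^*$ whose closure lies in $D\cap\Omega\cap(0,r)^2$.

By (3), $|A_E-fB|$ is at most $e^{CT}$ on $D$ and at most $\epsilon e^{CT}$ on $D\cap U$. Lemma 6.1 bounds it by $\epsilon^\theta e^{CT}$ on $Q$. By Lemma 4.1(b) we can choose $\Lambda$ with $|f_\Lambda-f|\le\epsilon$ on $Q$. Then
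$$H=A_E-f_\Lambda B$$
satisfies $|H|\le\epsilon^\theta e^{CT}$ on $Q$. By Proposition 5.2(i), $H$ is holomorphic and bounded by $e^{CT}$ on $\{|z_1|<1,|z_2|<r\}$. A second use of Lemma 6.1 gives
$$|H(z)|\le\epsilon^\theta e^{CT}\quad\text{for }|z_1|,|z_2|\le r/2. \tag{9}$$

*Step 2: raising the first intensity.* Fix $|z_2|\le r/2$ and let $\gamma=b/(b+1)$. The map
$$\psi(u)=\frac{(1+\gamma)u}{1-\gamma u}$$
sends the unit disc onto $\{|z_1-b|<b+1\}$, on which $\operatorname{Re}z_1>-1$. It satisfies $\psi(\gamma)=b$, and $|\psi(u)|\le r/2$ for $|u|\le r/8$.

By (3) and Proposition 5.2(i), $H(\psi(u),z_2)$ is holomorphic and bounded by $e^{CbT}$ on the unit disc. Apply the three circles theorem with radii $r/8<\gamma<1$. Since $\log(1/\gamma)\ge1/(2b)$, inequality (9) yields
$$|H(b,z_2)|\le\epsilon^{\theta/b}e^{CbT}\quad\text{for }|z_2|\le r/2. \tag{10}$$

*Step 3: raising the second intensity.* A further loss of $e^{CbT}$ would be too large here, so we normalise by $B(b,b)$. Let
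$$h(z_2)=\frac{H(b,z_2)}{(1+M)B(b,b)}.$$
By Proposition 5.2(ii) and the first inequality in (3), $h$ is holomorphic with $|h|\le1$ on $|z_2|\le b-\delta=be^{-s/2}$. By (10) and $B(b,b)\ge e^{-T}$, for large $T$ and $|z_2|\le r/2$,
$$\log|h(z_2)|\le-\theta KTb\log b+CbT\le-\tfrac12\theta KTb\log b .$$
Apply the three circles theorem with radii $r/2<be^{-s}<be^{-s/2}$. For large $T$ the weight of the inner circle is at least $s/(2\log(2b/r))\ge s/(4\log b)$. Therefore $|h(be^{-s})|\le e^{-\theta K/160}$.

By (4), $B(b,be^{-s})\ge\frac23B(b,b)$. Hence
$$\big|\nu_{(b,\,be^{-s})}(E)-f_\Lambda(b,be^{-s})\big|\le\tfrac32(1+M)e^{-\theta K/160}.$$
Choose $K$ so that the right side is at most $1/8$. The last assertion of Proposition 5.2 completes the proof. □

**Proof of Theorem 3.2:** Only the lower bound remains. Choose $K$ large enough for Lemma 6.2 to apply both to $U$ and to its reflection in the diagonal. Suppose that a $T$-admissible sampler has error at most $\epsilon$ on $E_X$ throughout $U$. Lemma 6.2 gives
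$$\nu_{(b,\,be^{-s})}(E_X^c)\ge3/4.$$
Exchange the two types in all calls and in the output. The new sampler has error at most $\epsilon$ on $E_Y$ throughout the reflected set. Applying Lemma 6.2 to it and exchanging back gives
$$\nu_{(be^{-s},\,b)}(E_X)\ge3/4.$$
By (4), both $E_X$ and $E_X^c$ then have probability greater than $1/2$ under $\nu_{(b,b)}$, which is impossible. So the error exceeds $\exp(-KTb^2\log b)$, where $b=2C_1\log T$. □

**Proof of Corollary 3.3:** The function $\nu_\beta(E_X)-\mu_\beta(E_X)$ is real-analytic on the connected set $\Omega$. If it vanishes on a set of positive measure, it vanishes identically. Fix any $U$ with $\overline U\subset\Omega$. The success probability is continuous and positive on $\overline U$, so the sampler is $T$-admissible for all large $T$. This contradicts Theorem 3.2. □

## 7 Arbitrary intensities

Outside $\Omega$ we do not know that $\mu_\beta$ depends analytically on $\beta$. We continue the equations which define a mixture measure instead.

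We use the phase transition [22, 3, 9] in the following form. *For $d\ge2$ and all large $b$ there is a stationary mixture measure $\mu^+$ with parameter $(b,b)$ such that $\rho_1(\mu^+)>\rho_2(\mu^+)$.* In this section we fix such a $b$.

**Lemma 7.1** *There is no family of stationary mixture measures $\pi_\beta$, defined for $\beta$ near $(b,b)$, such that $\rho_1(\pi_\beta)-\rho_2(\pi_\beta)$ is continuous at $(b,b)$.*

**Proof:** This is the usual convexity argument. Let $\mu,\mu'$ be stationary mixture measures with parameters $\beta,\beta'$. Let $Z_\Lambda$ be the partition function of the free model. Changing the boundary condition alters $\log Z_\Lambda(\beta)$ by at most $\beta_1+\beta_2$ times the volume of the layer of width $R$ inside $\Lambda$.

If $N_i$ counts the points of type $i$ in $\Lambda$, conditioning on the outside of $\Lambda$ therefore gives
$$\log\mathbb E_\mu\prod_i(\beta_i'/\beta_i)^{N_i}=\log Z_\Lambda(\beta')-\log Z_\Lambda(\beta)+o(|\Lambda|).$$
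By Jensen's inequality the left side is at least $|\Lambda|\sum_i\rho_i(\mu)\log(\beta_i'/\beta_i)$. Add the same inequality with the two measures exchanged, and let $\Lambda\uparrow\mathbb R^d$. We obtain
$$\sum_i\big(\rho_i(\mu')-\rho_i(\mu)\big)\log(\beta_i'/\beta_i)\ge0 .$$

Take $\beta'=(be^u,be^{-u})$ and let $m^*=\rho_1(\mu^+)-\rho_2(\mu^+)$. For $u>0$ the choice $\mu=\mu^+$ gives $\rho_1(\mu')-\rho_2(\mu')\ge m^*$. For $u<0$, exchanging the types gives $\rho_1(\mu')-\rho_2(\mu')\le-m^*$. □

**Proof of Theorem 3.4:** Fix a square $J=[b_0,b_1]^2$, with $0<b_0<1<b_1$, which contains $U$ and has $(b,b)$ in its interior. Fix an open ball $D\subset\mathbb C^2$ containing $J$. By (4), every $T$-admissible sampler has $B\ge e^{-CT}$ on $J$. In this proof $T\ge1$, and the constants $C,\theta$ do not depend on $T$, $K$, the windows, the events or the samplers.

We first derive two estimates for samplers with bias at most $e^{-KT}$ on $U$. Take one that is $T$-admissible, and a second that is $T$-admissible or $2T$-admissible, possibly for another window. Let $E,E'$ be events in the two windows with $\mu_\beta(E)=\mu_\beta(E')$ on $U$. The entire function $A_EB'-A'_{E'}B$ is bounded by $e^{CT}$ on $D$ and by $e^{CT-KT}$ on $U$. Lemma 6.1 and the lower bounds on $B$ and $B'$ give
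$$\sup_{\beta\in J}|\nu_\beta(E)-\nu'_\beta(E')|\le e^{CT-\theta KT}. \tag{11}$$

Next suppose that $\Delta\oplus G\subset W$ and $T\ge|W|$. Let $\Gamma_{\beta_1}(x,y)$ be the probability that $E$ occurs after $x\cap\Delta$ is replaced by a Poisson process of intensity $\beta_1$ on $\Delta\setminus(y\oplus G)$. It is entire in $\beta_1$, and $|\Gamma_{z_1}|\le e^{2T|z_1|}$. The entire function
$$\sum_{j,k}z_1^jz_2^k\int(\Gamma_{z_1}-1_E)\,da_{jk}$$
is therefore bounded by $e^{CT}$ on $D$. On $U$ it is bounded by $e^{CT-KT}$, because $\Gamma_{\beta_1}-1_E$ has mean zero under $\mu_\beta$. As before,
$$\sup_{\beta\in J}\Big|\int\Gamma_{\beta_1}\,d\nu_\beta-\nu_\beta(E)\Big|\le e^{CT-\theta KT}. \tag{12}$$
The same holds for resampling the second type. Fix $K$ so that the right sides of (11) and (12) are at most $e^{-T}$.

Restricting the output to a smaller window cannot increase the bias. So if the theorem fails for this $K$, then for each $W_L=[-L,L]^d$, $L\in\mathbb N$, and all large $j$, there is a $2^j$-admissible sampler with bias at most $e^{-K2^j}$. Let $\nu^{L,j}_\beta$ be its output law.

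By (11) with $E=E'$, these laws converge in total variation as $j\to\infty$, uniformly on $J$. The limit $\pi^L_\beta$ thus has probabilities which are continuous in $\beta$. Applying (11) to two windows, with $E'$ equal to $E$ or to a translate of $E$, shows that the $\pi_\beta^L$ are the restrictions of one stationary law $\pi_\beta$.

By (12), $\pi_\beta$ is invariant under resampling either type in any bounded set. It is therefore a mixture measure with parameter $\beta$, for every $\beta\in J$. By (1) its intensities are continuous on $J$. This contradicts Lemma 7.1. □

**Remark 7.2** For exact unbiasedness Definition 3.1 can be relaxed. Suppose that for each $L$ an algorithm, which may know $\beta$, is unbiased for $\mu_\beta^{W_L}$ on $U$. Suppose that $\mathbb P_\beta(\text{success, output}\in\cdot)$ is non-zero and real-analytic on $(0,\infty)^2$ in the total variation norm. Then the differences in (11) and (12) vanish identically by the identity theorem. For $d\ge2$ the same contradiction follows.

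## 8 The symmetric model

When $\beta_1=\beta_2$ is known we cannot cross the diagonal. We use a singularity at negative intensity instead.

**Proof of Theorem 3.5:** Choose $S\subset W$ of positive volume and diameter at most $R$, and put $f(t)=\mu_{(t,t)}(Y\cap S=\emptyset)$. The set $S$ cannot contain points of both types, so $X\cup Y$ misses $S$ with probability $2f(t)-1$.

Suppose that the sampler gives this event the correct probability on a set with an accumulation point in $(0,1/|G|)$. By Lemmas 3.6 and 4.1(c), $f$ then agrees on the whole interval with a function meromorphic on $\mathbb C$. We show that this is false.

Apply Theorem 5.1 to the free model. The objects are now single points of $\Lambda\times\{1,2\}$, the measure $\sigma$ is $t$ times Lebesgue measure on each copy, and points of different type conflict if they are within distance $R$. The hypothesis holds with $a=1$ for $|t|\le1/(e|G|)$. As $-1\le\zeta\le0$, the signs alternate: $(-1)^{n-1}\varphi(c_1,\dots,c_n)\ge0$, see [10, 23].

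Put $s=-t$, and give $n$-tuples of points in $\mathbb R^d\times\{1,2\}$ the weight $s^n|\varphi|\,dc_1\cdots dc_n$. Let $L_S(s)$ be the total weight of the tuples having a point of type 2 in $S$. By (6) and Lemma 4.1(b),
$$f(t)=\exp L_S(-t)\quad\text{for small }t>0.$$
Let $o$ be a point of type 1 at the origin, and define
$$P(s)=\sum_{n\ge1}s^n\int|\varphi(o,c_2,\dots,c_n)|\,dc_2\cdots dc_n .$$
Its radius of convergence $s^*$ is positive by Theorem 5.1. All these series have non-negative coefficients, and the inequalities between them below hold coefficientwise.

Call the point of a tuple with the least first coordinate its *lowest* point. The weight is invariant under translations, permutations of the tuple, and exchange of the types. Hence the tuples whose lowest point has a given type and lies in a set $\Delta$ have weight $|\Delta|P(s)$. In particular $L_S\ge|S|P$.

Now compare (5) and (6) for $c=o$. Letting $\Lambda\uparrow\mathbb R^d$ gives $P'=\exp L_G$. Since $S$ lies in a translate of $G$,
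$$|S|\,P\ \le\ \exp L_S\ \le\ P'. \tag{13}$$

Let $\Lambda$ increase instead to the half-space $\mathbb H$ of points with non-negative first coordinate. The series (5) then becomes $P(s)/s$, because $o$ is the lowest point. The logarithm in (6) becomes the weight of the tuples in $\mathbb H$ having a point of type 2 in $G$. These include all tuples whose lowest point has type 2 and lies in $G\cap\mathbb H$. Therefore
$$P(s)/s\ \ge\ \exp\big(|G|P(s)/2\big). \tag{14}$$

By (14), $s\le P(s)e^{-|G|P(s)/2}$ for $0<s<s^*$. It follows that $s^*<\infty$ and that the increasing function $P$ is bounded on $(0,s^*)$.

By (13) the series $\exp L_S$ also has radius of convergence $s^*$. By Pringsheim's theorem $s^*$ is a singular point of it. This point is not a pole, because
$$\int_0^{s^*}\exp L_S(s)\,ds\le\sup_{s<s^*}P(s)<\infty.$$
So $f$ has no meromorphic continuation to $\mathbb C$. □

## 9 Conclusion

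For algorithms driven by Poisson samples, the protection against impatience obtained in [24] does not survive the passage to the stationary process. At low intensity the remaining bias can be made exponentially small in the budget. Theorem 3.2 shows that no admissible algorithm improves the exponent of the aborted Ancestor algorithm by more than logarithmic factors. For $d\ge2$ and large windows, Theorems 3.2 and 3.4 together give
$$-\infty<\limsup_{T\to\infty}\frac{\log\varepsilon(T)}{T}<0\qquad(\overline U\subset\Omega).$$
We do not know whether the logarithms in Theorem 3.2 can be removed for all windows and all $T$.

Our results do not cover an algorithm built for one exactly known value of $\beta$, or one which uses $\beta$ in a non-analytic way. They show that an interruptible algorithm without edge effects would have to use the parameters differently from the methods of [5, 11, 14, 24].

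## References

[1] Anand, K. and Jerrum, M. (2022) Perfect sampling in infinite spin systems via strong spatial mixing, *SIAM Journal on Computing* **51**, 1280–1295

[2] van den Berg, J. and Steif, J.E. (1999) On the existence and nonexistence of finitary codings for a class of random fields, *Annals of Probability* **27**, 1501–1522

[3] Chayes, J.T., Chayes, L. and Kotecký, R. (1995) The analysis of the Widom-Rowlinson model by stochastic geometric methods, *Communications in Mathematical Physics* **172**, 551–569

[4] Crank, K. and Fill, J.A. (2002) Interruptible exact sampling in the passive case, *Methodology and Computing in Applied Probability* **4**, 359–376

[5] Ferrari, P.A., Fernández, R. and Garcia, N.L. (2002) Perfect simulation for interacting point processes, loss networks and Ising models, *Stochastic Processes and their Applications* **102**, 63–88

[6] Fill, J.A. (1998) An interruptible algorithm for perfect sampling via Markov chains, *Annals of Applied Probability* **8**, 131–162

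[7] Fill, J.A. and Huber, M. (2000) The Randomness Recycler: a new technique for perfect sampling, *Proceedings of the 41st Annual Symposium on Foundations of Computer Science*, 503–511

[8] Fill, J.A., Machida, M., Murdoch, D.J. and Rosenthal, J.S. (2000) Extension of Fill's perfect rejection sampling algorithm to general chains, *Random Structures and Algorithms* **17**, 290–316

[9] Georgii, H.-O. and Häggström, O. (1996) Phase transition in continuum Potts models, *Communications in Mathematical Physics* **181**, 507–528

[10] Groeneveld, J. (1962) Two theorems on classical many-particle systems, *Physics Letters* **3**, 50–51

[11] Häggström, O., van Lieshout, M.N.M. and Møller, J. (1999) Characterization results and Markov chain Monte Carlo algorithms including exact simulation for some spatial point processes, *Bernoulli* **5**, 641–658

[12] Häggström, O. and Steif, J.E. (2000) Propp-Wilson algorithms and finitary codings for high noise Markov random fields, *Combinatorics, Probability and Computing* **9**, 425–439

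[13] Kendall, W.S. (1997) Perfect simulation for spatial point processes, *Bulletin of the International Statistical Institute*, 51st Session, Istanbul

[14] Kendall, W.S. (1998) Perfect simulation for the area-interaction point process, in *Probability Towards 2000*, edited by Accardi, L. and Heyde, C.C., Springer, New York, 218–234

[15] Kotecký, R. and Preiss, D. (1986) Cluster expansion for abstract polymer models, *Communications in Mathematical Physics* **103**, 491–498

[16] Liu, H., Wang, C., Yin, Y. and Zhou, C. (2026) Exact local sampling from coupling independence, arXiv:2612.31093

[17] Mossel, E. and Peres, Y. (2005) New coins from old: computing with unknown bias, *Combinatorica* **25**, 707–724

[18] Nacu, Ş. and Peres, Y. (2005) Fast simulation of new coins from old, *Annals of Applied Probability* **15**, 93–115

[19] Nguyen, X.X. and Zessin, H. (1979) Integral and differential characterizations of the Gibbs process, *Mathematische Nachrichten* **88**, 105–115

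[20] Propp, J.G. and Wilson, D.B. (1996) Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms* **9**, 223–252

[21] Ransford, T. (1995) *Potential Theory in the Complex Plane*, Cambridge University Press

[22] Ruelle, D. (1971) Existence of a phase transition in a continuous classical system, *Physical Review Letters* **27**, 1040–1041

[23] Scott, A.D. and Sokal, A.D. (2005) The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *Journal of Statistical Physics* **118**, 1151–1261

[24] Thönnes, E. (1999) Perfect simulation of some point processes for the impatient user, *Advances in Applied Probability* **31**, 69–87

[25] Ueltschi, D. (2004) Cluster expansions and correlation functions, *Moscow Mathematical Journal* **4**, 511–522

[26] Widom, B. and Rowlinson, J.S. (1970) New model for the study of liquid-vapor phase transitions, *Journal of Chemical Physics* **52**, 1670–1684
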